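\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,enumerate,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Koml\'os--Major--Tusn\'ady theorem for $k$-wise independent bounded steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many streaming algorithms follow a Bernoulli process $t\mapsto\ip{f^{(t)},Z}$, where $f^{(t)}$ is the frequency vector of an insertion-only stream and $Z$ is a vector of $k$-wise independent signs. The analysis of the BPTree heavy hitters algorithm bounds the expected supremum of this process for $k\ge4$. We show that limited independence determines the law of the entire trajectory up to a small error. For every fixed stream with final frequency vector $f$, and every $k\ge4$, the process can be coupled with its fully independent version so that their expected largest difference is $O(\|f\|_2\log k/\sqrt k)$. The bound does not depend on the length of the stream or the number of items, and it holds for arbitrary mean-zero variables in $[-1,1]$ in place of signs.

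In particular, a normalized $\pm1$ walk with any number $n\ge k$ of $k$-wise independent steps can be coupled with Brownian motion with expected uniform error $O(\log k/\sqrt k)$. This is the Koml\'os--Major--Tusn\'ady rate for $k$ independent steps, and no better bound holds for all $n\ge k$. At each fixed time our coupling has root-mean-square error $O(\|f\|_2\sqrt{\log k/k})$, which we show is optimal even for arbitrarily long walks. The proof uses a degree reduction argument that lets $\log k$ scales each use a constant fraction of the available independence.
\end{abstract}

\section{Introduction}

A streaming algorithm reads items $p_1,\ldots,p_m\in[n]$ and keeps a small summary of the frequency vector $f^{(t)}$ of the first $t$ items. A basic summary is the counter $\ip{f^{(t)},Z}$ of Alon, Matias, and Szegedy (AMS)~\cite{AMS}, where $Z$ is a vector of random signs. There is no room to store $n$ independent signs, so $Z$ is drawn from a $k$-wise independent family, which takes $O(k)$ words.

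If the counter is read once, a few moments are often enough to analyze the algorithm. The $\ell_2$ heavy hitters algorithms CountSieve~\cite{BCIW} and BPTree~\cite{BPTree} instead watch their counters throughout the stream, so their behavior depends on whole trajectories. Braverman, Chestnut, Ivkin, Nelson, Wang, and Woodruff~\cite{BPTree} proved by chaining that $4$-wise independent signs satisfy
\begin{equation}\label{eq:bptree}
\E\max_t|\ip{f^{(t)},Z}|=O(\|f^{(m)}\|_2).
\end{equation}

Inequality~\eqref{eq:bptree} controls one statistic of the trajectory, from one side, up to a constant factor. One would like a theorem that transfers every stable property of the fully independent process to the $k$-wise independent one. In probability theory this role is played by \emph{strong approximation}, which puts two processes on one probability space so that their paths stay close. The central example is the theorem of Koml\'os, Major, and Tusn\'ady (KMT)~\cite{KMT}. It couples a walk of $n$ independent signs, divided by $\sqrt n$, with Brownian motion to within $O(\log n/\sqrt n)$.

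We prove that the KMT rate holds for $k$-wise independent signs, with $k$ in place of $n$. It follows from a coupling of $k$-wise with full independence that is valid for every insertion-only stream.

\subsection{Previous work}

Chaining over the prefixes of a stream was introduced in~\cite{BCIW} and carried out with limited independence in~\cite{BPTree}. Related maximal inequalities were used to track $\ell_p$ norms~\cite{BDN} and distinct elements~\cite{Blasiok}. Narayanan~\cite{Narayanan} bounded higher moments of the maximum and showed that~\eqref{eq:bptree} can fail for $3$-wise independent signs. These results concern the size of the process and do not identify its law. Benjamini, Kozma, and Romik~\cite{BKR} showed that some properties of a walk, such as equidistribution modulo an integer, can fail for every fixed $k$.

Much more is known about a single linear form. Diakonikolas, Gopalan, Jaiswal, Servedio, and Viola~\cite{DGJSV} showed that $O(\eps^{-2}\log^2(1/\eps))$-wise independence fools a halfspace with error $\eps$. Diakonikolas, Kane, and Nelson~\cite{DKN} removed the logarithms, using the FT-mollification method of~\cite{KNW}. Several linear forms are treated in~\cite{DKN,GOWZ}, with independence that grows with the number of forms. Describing a random walk to accuracy $\eps$ takes at least about $\eps^{-2}$ linear forms, so those bounds do not give the exponent $1/2$ for trajectories. We know of no earlier trajectory bound of order $k^{-1/2+o(1)}$.

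Adding noise to a $k$-wise independent distribution is also a familiar idea in pseudorandomness, for example in~\cite{HLV}. There the noise is applied to individual coordinates. Here it is added to linear measurements.

\subsection{Our contributions}

Let $k\ge4$, let $X\in[-1,1]^n$ be $k$-wise independent with mean zero, and let $Y$ have independent coordinates with the same marginals. Fix an insertion-only stream with final vector $f$. Our main result, Theorem~\ref{thm:main}, gives a coupling of $X$ and $Y$, depending on the stream, such that
\begin{equation}\label{eq:main}
\E\max_t\ip{f^{(t)},X-Y}^2\lesssim\frac{\log^2k}{k}\|f\|_2^2,
\qquad
\max_t\E\ip{f^{(t)},X-Y}^2\lesssim\frac{\log k}{k}\|f\|_2^2 .
\end{equation}
No regularity of $f$ is assumed. Thus $O(\eps^{-2}\log^2(1/\eps))$-wise independence fools, with error $\eps\|f\|_2$, every functional of the trajectory that is $1$-Lipschitz in the maximum norm. Corollary~\ref{cor:kmt} deduces the Brownian approximation for identically distributed bounded steps.

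Section~\ref{sec:lower} proves two lower bounds. The Brownian approximation rate $\log k/\sqrt k$ is optimal among bounds valid for all $n\ge k$, by the classical obstruction at $n=k$. The second inequality in~\eqref{eq:main} is optimal for all large $k$ and all $n\ge k^8$, so its logarithm is a real effect of limited independence. This also shows that the uniform error between the $X$ and $Y$ processes is optimal to within a factor $\sqrt{\log k}$. We do not close that last gap.

Finally, Theorem~\ref{thm:ams} shows that the original AMS sketch, with $O(\eps^{-2})$ independent rows of $4$-wise independent signs, tracks $\|f^{(t)}\|_2^2$ to additive error $\eps\|f\|_2^2$ with constant probability. The analyses in~\cite{BPTree} need either $8$-wise independence or an extra factor $\log(1/\eps)$, and the $4$-wise case is noted as open in~\cite{Narayanan}.

\subsection{Overview of approach}

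Normalize $\|f\|_2=1$ and measure time by $\|f^{(t)}\|_2^2$. We observe the increment of the process over every dyadic interval of length at least about $1/k$, each with independent Gaussian noise of variance about $1/k$. Suppose these observations have almost the same law under $X$ and $Y$. Then we can couple the two experiments so that the observations are equal, and at the grid points the two trajectories differ only by noise. A prefix consists of $O(\log k)$ dyadic intervals, which gives~\eqref{eq:main}.

After rescaling, the observations are $AX+g$ for a matrix $A$ and a standard Gaussian vector $g$. A Taylor expansion can compare $AX+g$ with $AY+g$ when the squared Frobenius norm of $A$ is a small multiple of $k$. In our matrix each dyadic level can be that large, and there are $\log k$ levels. If they are handled one after another, the degrees of the approximating polynomials add up to about $k\log k$.

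We therefore truncate the approximating polynomial back to degree $k/4$ after each level. The discarded part has degree at most $k/2$, so its norm can be computed under full independence. There, given a bound on the columns, it is governed by the \emph{operator} norm of the matrix, which is small at fine levels. Passing to the next coarser level multiplies the error by $2^{O(r)}$, where $r$ is the number of rows involved. We can afford this because the error inherited from the finer level is exponentially small in $2r$.

\section{Preliminaries}

We write $a\lesssim b$ for $a=O(b)$ with an absolute constant. Logarithms are natural. For a matrix, $\|A\|$ is the operator norm, $s_j(A)$ is the $j$th largest singular value, and $(A;A')$ denotes vertical stacking. For a vector, $\|\cdot\|$ is the Euclidean or Hilbert space norm. The letters $g,g'$ denote standard Gaussian vectors, independent of any vector to which they are added.

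\paragraph{Streams.}
We allow any fixed sequence $0=f^{(0)}\le f^{(1)}\le\cdots\le f^{(m)}=f\neq 0$ in $\R^n$, ordered coordinatewise. In proofs we take $\|f\|=1$, interpolate linearly, and parametrize the resulting curve as $f(\tau)$, $\tau\in[0,1]$, with $\|f(\tau)\|^2=\tau$. For $I=[a,b]$ let $v_I=f(b)-f(a)$. Since $f(a)$ and $v_I$ are nonnegative,
\begin{equation}\label{eq:incr}
\|v_I\|^2\le |I|.
\end{equation}

\paragraph{Degree.}
Fix mean-zero distributions $\mu_1,\ldots,\mu_n$ on $[-1,1]$, and let $Y$ have the product law. A random vector is \emph{admissible} if it is $k$-wise independent with these marginals. In particular $Y$ is admissible.

Functions of $x\in[-1,1]^n$ may take values in any separable complex Hilbert space, and we put $\|F\|_X=(\E\|F(X)\|^2)^{1/2}$. A function has \emph{degree at most $j$} if it is a finite sum of bounded measurable functions of at most $j$ coordinates each. If $p$ has degree at most $k/2$, then $\|p\|_X=\|p\|_Y$ for all admissible $X$.

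Let $E_i$ average over the $i$th coordinate with respect to $\mu_i$. Put $D_i=I-E_i$ and $D_T=\prod_{i\in T}D_i$. The Efron--Stein decomposition $F=\sum_SF^{=S}$, where $F^{=S}=D_S\prod_{i\notin S}E_iF$, is orthogonal under $Y$, and $D_TF=\sum_{S\supseteq T}F^{=S}$. Write $F^{\le j}=\sum_{|S|\le j}F^{=S}$.

\begin{lemma}\label{lem:mult}
If $p$ has degree at most $j$ and $w\in\R^n$, then $\|\ip{w,x}p\|_Y\le2\sqrt{j+1}\,\|w\|\,\|p\|_Y$.
\end{lemma}
\begin{proof}
Let $q=\ip{w,x}p$, which has degree at most $j+1$. Since $E_i(x_iE_ip)=0$, the inner product under $Y$ satisfies $\ip{q,x_ip}=\ip{D_iq,x_iE_ip}+\ip{q,x_iD_ip}$. Hence
\[
\|q\|_Y^2\le\sum_i|w_i|\bigl(\|D_iq\|_Y\|p\|_Y+\|q\|_Y\|D_ip\|_Y\bigr).
\]
Now use Cauchy--Schwarz, together with $\sum_i\|D_ip\|_Y^2\le j\|p\|_Y^2$ and the corresponding bound for $q$.
\end{proof}

Iterating gives $\|\ip{w,X}\|_{L_q}\le\sqrt{2q}\|w\|$ for admissible $X$ and even $q\le k$. The next lemma is the chaining argument of~\cite{BPTree}, stated in $L_q$. For $I=[a,b]$ let $\omega_I(x)=\max_{\tau\in I}|\ip{f(\tau)-f(a),x}|$.

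\begin{lemma}\label{lem:chain}
For admissible $X$ and even $q\in[4,k]$, we have $\|\omega_I(X)\|_{L_q}\lesssim\sqrt{q|I|}$.
\end{lemma}
\begin{proof}
Bisect $I$ repeatedly. If $\tau$ is a division point, then $[a,\tau]$ is a union of pieces, at most one from each generation. By~\eqref{eq:incr}, the maximum of $|\ip{v_{I'},X}|$ over the $2^j$ pieces $I'$ of generation $j$ has $L_q$ norm at most $2^{j/q}\sqrt{2q|I|2^{-j}}\le2^{-j/4}\sqrt{2q|I|}$. Sum over $j$ and use continuity.
\end{proof}

\section{Coupling and analysis}

Section~\ref{sec:desc} describes the coupling and states the smoothing theorem on which it rests. Sections~\ref{sec:tail}--\ref{sec:smooth} prove that theorem. Section~\ref{sec:complete} completes the analysis, and Section~\ref{sec:ams} treats the AMS sketch.

\subsection{Description of the coupling}\label{sec:desc}

The coupling has two parameters, $\lambda=2^J$ and $R=2^{h_0}\le\lambda$. We will take $\lambda$ to be a small multiple of $k$, while $R$ controls the failure probability.
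\begin{enumerate}
\item Let $H\subseteq[n]$ index the $\lfloor k/2\rfloor$ largest entries of $f$.
\item For $0\le\ell\le J$, let $V_\ell$ have as its rows the vectors $v_I$ for the dyadic intervals $I$ of length $2^{-\ell}$, with the columns in $H$ set to zero.
\item Put $\sigma_\ell^2=(1+R2^{-\ell/4})/\lambda$, $A_\ell=V_\ell/\sigma_\ell$, and $A=(A_0;\ldots;A_J)$.
\item Couple $(X,g)$ with $(Y,g')$ so as to maximize the probability that
\begin{equation}\label{eq:agree}
X_H=Y_H\quad\text{and}\quad AX+g=AY+g'.
\end{equation}
\end{enumerate}
The following theorem will show that the last step rarely fails.

\begin{theorem}[Smoothing]\label{thm:smooth}
There is an absolute constant $c\in(0,1/300]$ with the following property. Let $0\le h_0\le J$ be integers with $\lambda=2^J\le ck$, and let $A=(A_0;\ldots;A_J)$. Suppose that $A_\ell$ has at most $2^\ell$ rows, that each of its columns has squared norm at most $1/300$, and that
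\[
s_j(A_\ell)^2\le\lambda\min\{2^{-\ell/2}j^{-1/2},\ 2^{-h_0-\ell/4}\}\qquad\text{for all }\ell,j.
\]
Then $\TV(AX+g,AY+g)\le\exp(-10\cdot2^{h_0})$ for every admissible $X$.
\end{theorem}

Throughout its proof let $d=\lfloor k/4\rfloor$. Call $F$ an \emph{$A$-smooth} function if $F(x)=\E\varphi(Ax+g)$ for a measurable Hilbert-valued $\varphi$ with $\|\varphi\|\le1$ everywhere. Define
\[
\tail(A)=\sup_F\|F-F^{\le d}\|_Y,\qquad \err(A)=\sup_{F,X}\|F-F^{\le d}\|_X,
\]
where $F$ ranges over $A$-smooth functions and $X$ over admissible vectors. Note that $\err(A)\le2$. Since $\E F^{\le d}(X)=\E F(Y)$, taking $\varphi$ to be an indicator shows that
\begin{equation}\label{eq:tv}
\TV(AX+g,AY+g)\le\err(A).
\end{equation}

\subsection{The degree of a smooth function under full independence}\label{sec:tail}

We first bound $\tail(A)$. We need a form of the cut norm estimate of Rudelson and Vershynin~\cite{RV}, and include its short proof.

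\begin{lemma}\label{lem:cut}
Let $G$ be a symmetric $d\times d$ matrix with zero diagonal, and let $T$ contain each element of $[d]$ independently with probability $\delta$. Then
\[
\E\max_{z\in[-1,1]^T}|z^{\top}Gz|\le4\delta^2d\|G\|+8\delta^{3/2}\sum_i\|Ge_i\|,
\]
where $z$ is extended by zeros.
\end{lemma}
\begin{proof}
Keep the rows of a matrix $M$ independently with probability $\delta$, with indicators $\delta_i$, and let $\eps_i$ be independent signs. Symmetrization and the contraction principle~\cite{LT} give
\begin{align*}
\E\max_{\|z\|_\infty\le1}\sum_i\delta_i|(Mz)_i|
&\le\delta\|M\|_{\infty\to1}+2\E\max_{\|z\|_\infty\le1}\sum_i\eps_i\delta_i(Mz)_i\\
&\le\delta\|M\|_{\infty\to1}+2\sqrt\delta\sum_j\|Me_j\|.
\end{align*}
For a uniformly random partition $[d]=P\cup Q$ we have $z^\top Gz=4\E z_P^\top Gz_Q$. For a fixed partition, $T\cap P$ and $T\cap Q$ are independent. Applying the display to the rows and then to the columns of the $P\times Q$ submatrix yields
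\[
\E\|G_{T\cap P,\,T\cap Q}\|_{\infty\to1}\le\delta^2d\|G\|+2\delta^{3/2}\sum_i\|Ge_i\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tail}
Let $A=(A_0;\ldots;A_s)$ and $\Lambda\ge1$. Suppose that $\|A_\ell\|^2\le\Lambda2^{-\ell/4}$ and that each column of each $A_\ell$ has squared norm at most $1/100$. Then $\tail(A)\le2\exp(-c_1d/\Lambda)$ for an absolute constant $c_1>0$.
\end{lemma}
\begin{proof}
Write $P_t\varphi(y)=\E\varphi(y+\sqrt t g)$, $\Phi_0=P_{1/2}\varphi$, and $\Phi=P_{1/2}\Phi_0$, so that $F(x)=\Phi(Ax)$. We use two standard Gaussian facts:
\begin{align}
\sum_{j_1,\ldots,j_r}\|\partial_{j_1}\cdots\partial_{j_r}\Phi_0(y)\|^2&\le2^rr!,\label{eq:bessel}\\
\|P_{1/2}\psi(y+b)\|^2&\le e^{2\|b\|^2}P_{1/2}(\|\psi\|^2)(y).\label{eq:harnack}
\end{align}
The first is Bessel's inequality for the Hermite expansion of $g\mapsto\varphi(y+g/\sqrt2)$. The second is Cauchy--Schwarz applied to the density of a shifted Gaussian. It is the Euclidean case of Wang's Harnack inequality~\cite{Wang}.

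Let $a_i$ be the $i$th column of $A$, and let $a_{i\ell}$ be its part in block $\ell$, padded with zeros. Let $G_\ell$ be $A_\ell^\top A_\ell$ with its diagonal set to zero, and put
\[
\Gamma(T)=\sum_\ell\max_{z\in[-1,1]^T}|z^\top G_\ell z|.
\]
We claim that for every $x$ and $r\ge0$,
\begin{equation}\label{eq:claim}
\sum_{|T|=r}e^{-8\Gamma(T)}\|D_TF(x)\|^2\le(104\Lambda)^r.
\end{equation}

Let $\mathsf S_b$ denote translation by $b$. With $z_i=Y_i-x_i\in[-2,2]$, we have
\[
D_TF(x)=\E\Bigl[\prod_{i\in T}(I-\mathsf S_{z_ia_i})\Phi\Bigr](Ax).
\]
We perform each translation one block at a time:
\[
\mathsf S_{z_ia_i}-I=z_i\sum_\ell\int_0^1\mathsf S_{z_i(a_{i0}+\cdots+a_{i,\ell-1}+ta_{i\ell})}\,\partial_{a_{i\ell}}\,dt .
\]
Expand the product. Each assignment $\vec\ell=(\ell_i)_{i\in T}$ contributes the derivative $\partial_{T,\vec\ell}=\prod_{i\in T}\partial_{a_{i\ell_i}}$ of $\Phi$, averaged over points $Ax+b$, with a coefficient of absolute value at most $2^r$. The part of $b$ in block $j$ is $A_jz$ for some $z\in[-2,2]^n$ supported on $\{i\in T:\ell_i\ge j\}$. Separating diagonal from off-diagonal terms gives
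\[
\|b\|^2\le\frac1{25}\sum_{i\in T}(\ell_i+1)+4\Gamma(T).
\]
Apply~\eqref{eq:harnack}, and then Cauchy--Schwarz over $\vec\ell$. Since $\sum_{\ell\ge0}e^{2(\ell+1)/25}2^{-\ell/4}<13$, we obtain
\begin{equation}\label{eq:oneT}
e^{-8\Gamma(T)}\|D_TF(x)\|^2\le52^r\sum_{\vec\ell}2^{\sum_i\ell_i/4}P_{1/2}\bigl(\|\partial_{T,\vec\ell}\,\Phi_0\|^2\bigr)(Ax).
\end{equation}
The vectors $\tilde a_{i\ell}=2^{\ell/8}a_{i\ell}$ satisfy $\sum_{i,\ell}\tilde a_{i\ell}\tilde a_{i\ell}^\top=\bigoplus_\ell2^{\ell/4}A_\ell A_\ell^\top\preceq\Lambda I$. Using this in each of the $r$ slots of~\eqref{eq:bessel}, the squared derivatives of $\Phi_0$ along all ordered $r$-tuples of these vectors sum to at most $(2\Lambda)^rr!$. Each pair $(T,\vec\ell)$ accounts for $r!$ tuples. Summing~\eqref{eq:oneT} over $T$ proves~\eqref{eq:claim}.

Now let $\theta=\eps/\Lambda$, where $\eps\le1/208$ is a constant to be chosen. Multiply~\eqref{eq:claim} by $\theta^r$, sum over $r$, and average over $x=Y$. The result is
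\[
\sum_SW(S)\|F^{=S}\|_Y^2\le2,\qquad\text{where }W(S)=\sum_{T\subseteq S}\theta^{|T|}e^{-8\Gamma(T)}.
\]
If $|S|>d$, choose $d$ of its elements and put each in $T$ independently with probability $\theta/(1+\theta)$. By Jensen's inequality, $W(S)\ge(1+\theta)^de^{-8\E\Gamma(T)}$. We have $\|G_\ell\|\le\Lambda2^{-\ell/4}$ and $\|G_\ell e_i\|\le\|A_\ell\|/10$, so Lemma~\ref{lem:cut} gives
\[
\E\Gamma(T)\lesssim\theta^2d\Lambda+\theta^{3/2}d\sqrt\Lambda\lesssim\sqrt\eps\,\theta d .
\]
For small enough $\eps$ it follows that $W(S)\ge e^{\theta d/4}$ whenever $|S|>d$. Hence $\|F-F^{\le d}\|_Y^2\le2e^{-\theta d/4}$.
\end{proof}

\subsection{Halving the strongest measurements}\label{sec:halve}

For a matrix $B$ with $r$ rows, define
\[
\eta(B)=e^{-d}+2^{r/4}\exp\Bigl(-\frac{d}{1800\|B\|^2}\Bigr).
\]
The next lemma is a vector-valued version of the frequency cutoff and Taylor expansion used in~\cite{KNW,DKN}.

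\begin{lemma}\label{lem:packet}
Let $0<\alpha\le1/2$, and let $u_x\in L_2(\R^r)$ be the function $y\mapsto e^{-\alpha\|y-Bx\|^2}$ scaled to have norm one. There is a map $x\mapsto q_x\in L_2(\R^r)$ of degree at most $d$ such that, for every admissible $X$ and every $p$ of degree at most $d$,
\[
\E\,\|u_X-q_X\|^2\|p(X)\|^2\le\eta(B)^2\|p\|_Y^2 .
\]
\end{lemma}
\begin{proof}
The unitary Fourier transform satisfies $\hat u_x(\xi)=e^{-i\ip{w,x}}\hat u_0(\xi)$ with $w=B^\top\xi$, and $|\hat u_0|^2$ is the density of $N(0,\alpha I)$. Let $\rho=\sqrt d/21$, and define
\[
\hat q_x(\xi)=\hat u_0(\xi)\,\mathbf 1(\|w\|\le\rho)\sum_{j<d}\frac{(-i\ip{w,x})^j}{j!}.
\]
We bound the error by Plancherel's identity. For $\xi\sim N(0,\alpha I)$ we have $\E e^{\|\xi\|^2/2}\le2^{r/2}$. So the frequencies with $\|w\|>\rho$ contribute at most $2^{r/2}\exp(-\rho^2/(2\|B\|^2))\|p\|_Y^2$.

At the other frequencies the Taylor remainder is at most $|\ip{w,x}|^d/d!$. The function $\ip{w,x}^dp$ has degree at most $2d\le k/2$, so its norm may be computed under $Y$. Applying Lemma~\ref{lem:mult} $d$ times gives
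\[
\frac{\|\ip{w,x}^dp\|_X}{d!}\le\frac{(2\sqrt{2d}\,\rho)^d}{d!}\|p\|_Y\le e^{-d}\|p\|_Y.\qedhere
\]
\end{proof}

\begin{lemma}[Degree reduction]\label{lem:halve}
Let $A=(B;A')$, where $B$ has $r$ rows, and let $\tilde A=(B/2;A')$. Then
\begin{align}
\err(A)&\le\tail(A)+2^{r+1}\bigl(\err(\tilde A)+\eta(B)\bigr),\label{eq:step}\\
\err(B)&\le\tail(B)+6\eta(B).\label{eq:base}
\end{align}
\end{lemma}
\begin{proof}
Suppose $Q$ has degree at most $2d$ and $\|F-Q\|_X\le\delta$ for all admissible $X$, including $Y$. Since $Q-F^{\le d}$ has degree at most $k/2$,
\begin{equation}\label{eq:trunc}
\|F-F^{\le d}\|_X\le\delta+\|Q-F^{\le d}\|_Y\le2\delta+\|F-F^{\le d}\|_Y .
\end{equation}
It therefore suffices to find approximations of degree $2d$.

Let $F(x)=\E\varphi(Bx+g,A'x+g')$ be $A$-smooth with values in $\calH$, and let $\gamma_s$ be the density of $N(0,sI_r)$. Define a function with values in $L_2(\R^r;\calH)$ by
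\[
\psi(z,z')(y)=\gamma_4(y-2z)\,\varphi(y,z')/\|\gamma_4\|_{L_2}.
\]
It has norm at most one, so $\Psi(x)=\E\psi(Bx/2+g,A'x+g')$ is $\tilde A$-smooth. Explicitly,
\[
\Psi(x)(y)=\gamma_8(y-Bx)\,\E\varphi(y,A'x+g')/\|\gamma_4\|_{L_2}.
\]
The ratio $\gamma_1/\gamma_8$ is proportional to $e^{-7\|y\|^2/16}$. Taking $\alpha=7/16$ in Lemma~\ref{lem:packet}, we get
\[
F(x)=\kappa\int u_x(y)\Psi(x)(y)\,dy,\qquad
\kappa=\|\gamma_4\|_{L_2}\|\gamma_1/\gamma_8\|_{L_2}=(32/7)^{r/4}\le2^r .
\]
Put $p=\Psi^{\le d}$ and $Q(x)=\kappa\int q_x(y)p(x)(y)\,dy$. Then $Q$ has degree at most $2d$, and
\[
\|F(x)-Q(x)\|\le2^r\bigl(\|\Psi(x)-p(x)\|+\|u_x-q_x\|\,\|p(x)\|\bigr).
\]
Since $\|p\|_Y\le1$, we may take $\delta=2^r(\err(\tilde A)+\eta(B))$ in~\eqref{eq:trunc}. This proves~\eqref{eq:step}.

For~\eqref{eq:base} we may assume $\eta(B)\le1$. With $\alpha=1/4$, a $B$-smooth function has the form $F(x)=\int u_x^2\varphi$. Take $Q(x)=\int q_x^2\varphi$. Then $\|F(x)-Q(x)\|\le\|u_x-q_x\|(1+\|q_x\|)$. Lemma~\ref{lem:packet}, applied first with $p=1$ and then with $p=q$, allows $\delta=3\eta(B)$.
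\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{sec:smooth}

Multiply each $A_\ell$ on the left by an orthogonal matrix so that its rows are orthogonal and row $j$ has length $s_j(A_\ell)$. This changes neither the hypotheses nor the conclusion. From now on we only shrink rows. Shrinking preserves their orthogonality and the bounds on the columns.

Put $\beta_h(\ell)=\min\{\ell,|\ell-h|\}$ and $t_h(\ell)=\lambda2^{-h-\beta_h(\ell)/4}$. For $h=h_0,\ldots,J$ we construct matrices $A^{(h)}$ such that
\begin{equation}\label{eq:profile}
\|A^{(h)}_\ell\|^2\le t_h(\ell)\qquad\text{for all }\ell .
\end{equation}
By hypothesis we can start with $A^{(h_0)}=A$. Let $B_h$ consist of the rows of $A^{(h)}$ whose squared length exceeds $t_{h+1}(\ell)$, where $\ell$ is the level of the row. Halve these rows to obtain $A^{(h+1)}$. Since $t_{h+1}(\ell)\ge t_h(\ell)/4$, this maintains~\eqref{eq:profile}.

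We count the rows of $B_h$. The levels $\ell\le h+1$ have fewer than $2^{h+2}$ rows in total. At level $\ell=h+1+i$ with $i\ge1$, row $j$ can be selected only if $2^{-\ell/2}j^{-1/2}>2^{-(h+1)-i/4}$, that is, only if $j<2^{h+1-i/2}$. Hence $B_h$ has at most $10\cdot2^h$ rows.

Next, merge the levels that have the same value of $\beta_h$. At most three levels share a value, so Lemma~\ref{lem:tail} applies to $A^{(h)}$ with $\Lambda=3\lambda2^{-h}\ge1$. Summing~\eqref{eq:profile} also gives $\|B_h\|^2\le\|A^{(h)}\|^2\le19\lambda2^{-h}$. Recall that $2^h\le\lambda\le ck$ and $d\ge k/8$. If $c$ is small enough, it follows that
\[
\tail(A^{(h)})\le e^{-40\cdot2^h},\qquad\eta(B_h)\le e^{-40\cdot2^h},\qquad\eta(A^{(J)})\le e^{-40\cdot2^J}.
\]

We prove $\err(A^{(h)})\le e^{-10\cdot2^h}$ by downward induction. For $h=J$ this follows from~\eqref{eq:base}. For $h<J$ there is nothing to prove if $B_h$ is empty. Otherwise, with $r=2^h$, inequality~\eqref{eq:step} gives
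\[
\err(A^{(h)})\le e^{-40r}+2^{10r+1}\bigl(e^{-20r}+e^{-40r}\bigr)\le e^{-10r}.
\]
Take $h=h_0$ and apply~\eqref{eq:tv}.\qed

\subsection{The complete strong approximation}\label{sec:complete}

An item may appear at many different times, so the increments $v_I$ need not be orthogonal. Their nonnegativity is enough to give the spectral decay we need.

\begin{lemma}\label{lem:spec}
Let $\|f\|=1$. The matrices $V_\ell$ of Section~\ref{sec:desc} satisfy $s_j(V_\ell)^2\le2^{-\ell/2}j^{-1/2}$, and their columns have squared norm at most $2/k$.
\end{lemma}
\begin{proof}
For $i\notin H$, column $i$ is nonnegative with sum $f_i$, and $f_i^2\le2/k$. This proves the second claim.

For the first, let $\Pi$ project onto the top $j$ right singular vectors. The rows $v$ of $V_\ell$ have norm at most $2^{-\ell/2}$ by~\eqref{eq:incr}, and they are nonnegative with sum at most $f$. Therefore
\[
j\,s_j(V_\ell)^2\le\sum_v\|\Pi v\|^2\le2^{-\ell/2}\sum_v\|\Pi v\|
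\le2^{-\ell/2}\sum_if_i\|\Pi e_i\|\le2^{-\ell/2}\sqrt j.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $k\ge4$, let $X\in[-1,1]^n$ be $k$-wise independent with mean zero, and let $Y$ have independent coordinates with the same marginals. Fix $0=f^{(0)}\le\cdots\le f^{(m)}=f$. For each $L\in[\log k,k]$ there is a coupling of $X$ and $Y$ such that
\[
\Pr\Bigl(\max_t|\ip{f^{(t)},X-Y}|>\frac{CL}{\sqrt k}\|f\|_2\Bigr)\le e^{-L}.
\]
For $L=\log k$ the coupling also satisfies both inequalities in~\eqref{eq:main}.
\end{theorem}
\begin{proof}
Take $\|f\|=1$, and let $c$ be as in Theorem~\ref{thm:smooth}. If $L>ck/8$, any coupling works: apply Lemma~\ref{lem:chain} with $I=[0,1]$ and the largest even $q\le k$, and use Markov's inequality. If in addition $L=\log k$, then $k$ is bounded and~\eqref{eq:main} follows from the same lemma.

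So assume $L\le ck/8$. Let $\lambda=2^J$ be the largest power of two not exceeding $ck/2$, and let $R$ be the smallest power of two that is at least $L$. Then $R\le\lambda$. Conditionally on $X_H$, the other coordinates of $X$ are almost surely $\lceil k/2\rceil$-wise independent with unchanged marginals. By Lemma~\ref{lem:spec}, the matrix $A$ of Section~\ref{sec:desc} satisfies the hypotheses of Theorem~\ref{thm:smooth} with $\lceil k/2\rceil$ in place of $k$. Since $X_H$ and $Y_H$ have the same law,
\[
\TV\bigl((X_H,AX+g),\,(Y_H,AY+g')\bigr)\le e^{-10L}.
\]
Couple these two observations maximally. Then draw $(X,g)$ and $(Y,g')$ from their conditional laws given the respective observations. Now~\eqref{eq:agree} fails with probability at most $e^{-10L}$.

For a grid point $\tau=j/\lambda$, write $[0,\tau]$ as a union of dyadic intervals $I$, at most one from each level $\ell(I)\le J$. On the event~\eqref{eq:agree},
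\begin{equation}\label{eq:noise}
\ip{f(\tau),X-Y}=\sum_I\sigma_{\ell(I)}g'_I-\sum_I\sigma_{\ell(I)}g_I .
\end{equation}
Each of the two sums is, unconditionally, a centered Gaussian of variance at most $\sum_\ell\sigma_\ell^2\le(J+1+7R)/\lambda\lesssim L/k$. There are $\lambda\le e^L$ nonzero grid points. So each sum is $O(L/\sqrt k)$ at all of them, except with probability $e^{-3L}$.

To handle the times between grid points, take an even $q$ with $\max\{4,L\}\le q\le L+4$. Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:osc}
\Bigl\|\max_I\omega_I(X)\Bigr\|_{L_q}\lesssim\lambda^{1/q}\sqrt{q/\lambda}\lesssim\sqrt{L/k},
\end{equation}
where $I$ ranges over the dyadic intervals of length $1/\lambda$. The same holds for $Y$. By Markov's inequality, each of these two maxima is $O(\sqrt{L/k})$ except with probability $e^{-3L}$. The total failure probability is at most $5e^{-3L}\le e^{-L}$.

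Now let $L=\log k$. Each Gaussian sum in~\eqref{eq:noise} has second moment $O(L/k)$, and its maximum absolute value over the grid has second moment $O(L^2/k)$. The oscillations contribute $O(L/k)$ by~\eqref{eq:osc}. The failure of~\eqref{eq:agree} contributes $O(k^{-5})$, by Cauchy--Schwarz and Lemma~\ref{lem:chain} with $q=4$. This proves~\eqref{eq:main}.
\end{proof}

For a sketch with $N$ independent rows of signs, we can apply the theorem to each row. With $k=O(\eps^{-2}\log^2(2N/(\eps\delta)))$, all counters then stay within $\eps\|f\|_2$ of those of a fully random sketch at all times, with probability at least $1-\delta$. Any guarantee that tolerates such perturbations carries over, with its failure probability increased by at most $\delta$.

For random walks, write $S_t(x)=x_1+\cdots+x_t$ for $0\le t\le n$.

\begin{corollary}\label{cor:kmt}
Let $n\ge k\ge4$. Let $X_1,\ldots,X_n$ be $k$-wise independent with a common law $\mu$ on $[-1,1]$ of mean zero and variance $v>0$. Then $X$ can be coupled with a standard Brownian motion $W$ so that
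\[
\E\max_t\Bigl|\frac{S_t(X)}{\sqrt{vn}}-W(t/n)\Bigr|\le C_\mu\frac{\log k}{\sqrt k},
\]
where $C_\mu$ depends only on $\mu$. If the steps are uniform signs, then for every real $a$,
\[
\bigl|\Pr(\max_tS_t(X)\le a)-\Pr(\max_tS_t(Y)\le a)\bigr|\lesssim\frac{\log k}{\sqrt k}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the stream $1,2,\ldots,n$ with $L=\log k$. The KMT theorem~\cite{KMT} couples $Y$ with $W$ so that $\E\max_t|S_t(Y)-\sqrt{vn}\,W(t/n)|\le C_\mu\log n$. Glue the two couplings along $Y$, and use $\log n/\sqrt n\lesssim\log k/\sqrt k$.

For signs, the reflection principle shows that $\max_tS_t(Y)$ takes any given value with probability $O(n^{-1/2})$. It therefore lies within $C\sqrt{n/k}\log k$ of $a$ with probability $O(\log k/\sqrt k)$. The tail bound of Theorem~\ref{thm:main} finishes the proof.
\end{proof}

\subsection{$F_2$ tracking with $4$-wise independent rows}\label{sec:ams}

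The AMS estimator averages independent rows, so constant $k$ already gives any desired accuracy. This needs only Lemma~\ref{lem:chain} and the bracketing maximal inequality, which goes back to Ossiander~\cite{Ossiander}; see~\cite[Theorem 2.14.2]{vdVW}.

That inequality is as follows. Let a class of functions $\phi$ satisfy $|\phi|\le M$ pointwise. Suppose it can be covered by $N_{[\,]}(u)$ brackets $\{\phi:\phi_-\le\phi\le\phi_+\}$ with $\|\phi_+-\phi_-\|_{L_2}\le u$. Then i.i.d.\ samples $Z^1,\ldots,Z^N$ satisfy
\[
\E\sup_\phi\Bigl|\frac1N\sum_j\phi(Z^j)-\E\phi\Bigr|\lesssim\frac1{\sqrt N}\int_0^{\|M\|_{L_2}}\sqrt{1+\log N_{[\,]}(u)}\,du .
\]

\begin{theorem}\label{thm:ams}
Let $Z^1,\ldots,Z^N$ be independent copies of a vector of $4$-wise independent uniform signs. For every fixed insertion-only stream,
\[
\E\max_t\Bigl|\frac1N\sum_{j=1}^N\ip{f^{(t)},Z^j}^2-\|f^{(t)}\|_2^2\Bigr|\lesssim\frac{\|f\|_2^2}{\sqrt N}.
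\]
\end{theorem}
\begin{proof}
Take $\|f\|=1$ and $\phi_\tau(z)=\ip{f(\tau),z}^2$, so that $\E\phi_\tau=\|f(\tau)\|^2$. The envelope $M=\omega_{[0,1]}^2$ has $L_2$ norm $O(1)$ by Lemma~\ref{lem:chain}. For an interval $I$, the functions $\min_{\tau\in I}\phi_\tau$ and $\max_{\tau\in I}\phi_\tau$ form a bracket of pointwise width at most $4\omega_{[0,1]}\omega_I$. By Cauchy--Schwarz and Lemma~\ref{lem:chain}, this has $L_2$ norm $O(\sqrt{|I|})$. Thus $N_{[\,]}(u)\lesssim1+u^{-2}$, and the integral is $O(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We first recall the classical reason, in the spirit of~\cite{ER}, why the Brownian approximation in Corollary~\ref{cor:kmt} cannot be improved uniformly in $n$. Take $n=k$ signs and windows of $w=\lfloor(\log k)/4\rfloor$ steps. Unscaled Brownian motion rises by at least $2w$ over a given window with probability $k^{-1/2-o(1)}$. With probability $1-o(1)$ it does so over one of the $\lfloor k/w\rfloor$ disjoint windows. The walk rises by at most $w$, so the error at one endpoint of that window is at least $w/2$. Dividing by $\sqrt k$ gives $\Omega(\log k/\sqrt k)$.

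That obstruction comes from discreteness and disappears as $n$ grows. The next one does not.

\begin{theorem}\label{thm:lower}
For all sufficiently large $k$ and all $n\ge k^8$, there is a vector $Z$ of $n$ $k$-wise independent uniform signs with the following property. Under every coupling of $Z$ with a uniform $U\in\{-1,1\}^n$, with probability at least $1/2$,
\[
\frac1n\sum_{t=1}^n\Bigl(\frac{S_t(Z)-S_t(U)}{\sqrt n}\Bigr)^2\gtrsim\frac{\log k}{k}.
\]
\end{theorem}

We use two known results.
\begin{enumerate}[(a)]
\item (Minkowski--Hlawka; see~\cite{Cassels}.) For all $r\ge1$ and $\rho>0$, there is a lattice in $\R^r$ with minimum distance at least $\rho$ and determinant at most $(C\rho/\sqrt r)^r$, where $C$ is an absolute constant.
\item (O'Donnell and Zhao~\cite{OZ}.) A distribution on $\{-1,1\}^n$ with density $\nu$ relative to $U$ is within total variation distance $e^k\|\nu^{\le k}-1\|_U$ of a $k$-wise uniform distribution.
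\end{enumerate}
The construction places the low frequencies of the walk near a lattice. It uses a periodic Gaussian, as in the study of lattice smoothing~\cite{MR}.

\begin{proof}
\emph{Frequencies.} Let $\|x\|_*^2=n^{-2}\sum_tS_t(x)^2$. The inverse of the matrix of the quadratic form $\sum_tS_t(x)^2$ is tridiagonal, with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. Put $\vartheta_j=(2j-1)\pi/(2n+1)$. The eigenvalues of the inverse are $4\sin^2(\vartheta_j/2)\le(\pi j/n)^2$, and its unit eigenvectors are
\[
b_j(i)=\frac2{\sqrt{2n+1}}\cos\bigl((i-\tfrac12)\vartheta_j\bigr).
\]
Let $J=\lfloor\log_2k\rfloor$ and $D=2^J-1$, and let $V$ have rows $b_1,\ldots,b_D$. Split $y\in\R^D$ into consecutive blocks $y_\ell\in\R^{2^\ell}$ for $0\le\ell<J$, and put $|y|^2=\sum_\ell4^{-\ell}\|y_\ell\|^2$. Then
\begin{equation}\label{eq:norms}
\|x\|_*\ge|Vx|/(2\pi),\qquad|y|\le\|y\|,\qquad\|V^\top w\|_\infty\le\sqrt{2k/n}\,\|w\|.
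\end{equation}

\emph{A lattice far from the independent walk.} Let $\rho=K\sqrt k$ for a large constant $K$. Choose $\calM_\ell\subset\R^{2^\ell}$ by (a), and put $\calM=\bigoplus_\ell\calM_\ell$. Let $\calL=\bigoplus_\ell\calL_\ell$ be $2\pi$ times the dual lattice of $\calM$.

With $r=2^\ell$, we have $\det\calL_\ell\ge(c_2\sqrt r/\rho)^r$ for an absolute $c_2>0$. A ball of radius $c_3r/\rho$ has volume at most $(\det\calL_\ell)/8$ if the constant $c_3$ is small. So any point is within $c_3r/\rho$ of a uniformly random translate of $\calL_\ell$ with probability at most $1/8$. By Markov's inequality and averaging, there is a fixed $s\in\R^D$ such that, with probability at least $3/4$, at least half the blocks of $VU-s$ are farther than this from their lattices. On that event,
\begin{equation}\label{eq:far}
\min_{z\in\calL+s}|VU-z|^2\ge\frac J2\cdot\frac{c_3^2}{K^2k}.
\end{equation}

\emph{A $k$-wise independent walk near the lattice.} Let $\gamma_a$ be the density of $N(0,aI_D)$. By Poisson summation,
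\[
\Theta_a(x):=\det\calL\sum_{z\in\calL+s}\gamma_a(Vx-z)=\sum_{w\in\calM}e^{-a\|w\|^2/2}e^{i\ip{w,Vx-s}}.
\]
Put $a_0=1/(8k^2)$. We claim that for $a\in\{a_0,2a_0\}$,
\begin{equation}\label{eq:low}
\|\Theta_a^{\le k}-1\|_U\le2e^{-4k}.
\end{equation}

Suppose $\|w\|\le k^3$. Then $u=V^\top w$ has $\|u\|=\|w\|$, and $\|u\|_\infty\le1$ by~\eqref{eq:norms}. From $e^{i\ip{u,x}}=\prod_j(\cos u_j+ix_j\sin u_j)$ we get
\[
\|(e^{i\ip{u,x}})^{\le k}\|_U^2\le2^k\prod_j\bigl(1-\tfrac12\sin^2u_j\bigr)\le2^ke^{-\|w\|^2/4}.
\]
By packing, $\calM$ has at most $(2t+1)^k$ points of norm at most $t\rho$. So the terms with $0<\|w\|\le k^3$ contribute at most
\[
\sum_{t\ge1}(2t+3)^k2^{k/2}e^{-K^2t^2k/8}\le e^{-4k}
\]
when $K$ is large. For the terms with $\|w\|>k^3$ we use only the coefficients $e^{-a\|w\|^2/2}$. These sum to at most $\sum_{t\ge k^3}(2t+3)^ke^{-t^2/(16k^2)}$, which is at most $e^{-4k}$ for large $k$. This proves~\eqref{eq:low}.

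Let $\nu=\Theta_{a_0}/\E\Theta_{a_0}(U)$. By~\eqref{eq:low} and (b), there is a $k$-wise uniform $Z$ whose law is within total variation distance $O(e^{-3k})$ of $\nu$. If $Vx$ is at Euclidean distance at least $k^{-1/2}$ from $\calL+s$, then comparing Gaussians term by term gives
\[
\Theta_{a_0}(x)\le2^{k/2}e^{-2k}\,\Theta_{2a_0}(x).
\]
By~\eqref{eq:low}, such $x$ have $\nu$-probability $o(1)$. Hence $VZ$ is within $k^{-1/2}$ of $\calL+s$ with probability $1-o(1)$.

Under any coupling, this event and~\eqref{eq:far} both hold with probability at least $1/2$. When they do and $k$ is large, \eqref{eq:norms} gives $\|Z-U\|_*\gtrsim\sqrt{J/k}$.
\end{proof}

\section{Conclusion}

On a fixed insertion-only stream, a counter with $k$-wise independent bounded mean-zero coefficients can be coupled to follow a fully independent one to within $O(\|f\|_2\log k/\sqrt k)$ in expectation. The worst-case root-mean-square error at a single time is $\Theta(\|f\|_2\sqrt{\log k/k})$. Two questions remain. For walks with $n$ much larger than $k$, the worst-case uniform error lies between $\sqrt{\log k/k}$ and $\log k/\sqrt k$, and we do not know its order. Also, KMT proved a companion theorem for empirical distribution functions. Our proof does not cover its $k$-wise independent analogue, which would apply to sketches that sample by hash value.

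\end{document}
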